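\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Grad}{\mathrm{Grad}}
\newcommand{\corr}{\mathrm{corr}}

\title{Eliminating Overfitting from SGD with Truncated Heavy-tailed Noise:\\ A Sharp Threshold at $d=n^{1+2/\alpha}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injecting heavy-tailed noise into SGD and truncating it is known to steer the iterates toward wide minima, and it has been observed to improve test accuracy. The theory behind this method fixes the dimension and concerns only the training loss, so it does not say whether heavy tails help an overparameterized model generalize. We prove that they do, and we determine how heavy they must be. Consider multi-pass SGD with weight decay on $n$ samples in dimension $d=n^\gamma$, $\gamma>1$, with injected isotropic noise of tail index $\alpha$. If $\gamma<1+2/\alpha$, one tuning works for every bounded Lipschitz loss with a one-sided smooth population risk, convex or not. After one epoch, and for all time thereafter, the generalization gap and the time-averaged gradient of the regularized population risk are polynomially small. If $\gamma>1+2/\alpha$, no choice of vanishing learning rate, noise scale and truncation threshold achieves this. In particular, Gaussian noise fails for every $\gamma>1$. We also show that minima with wide attraction fields generalize however sharp they are, that the algorithm finds them, and that truncation prevents the noise from destroying learned features.
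\end{abstract}

\section{Introduction}

Overparameterized models are trained by many passes of stochastic gradient descent (SGD) over the same data, and their training loss can have many minima that perform poorly on new data. A popular explanation for the success of SGD is that its noise keeps it away from sharp minima, and \citet{simsekli2019} proposed that heavy tails are responsible. \citet{wang2022} proved a strong form of this effect for truncated noise. As the learning rate vanishes, and under an irreducibility condition on the landscape, SGD spends almost all of its time in the widest attraction fields. Their global theorem was proved on the real line and has since been extended to $\R^d$ \citep{wang2023,wang2025}. In their experiments, injecting and truncating heavy-tailed noise raised test accuracy.

These theorems hold the dimension and the loss fixed, and they make no statement about test error. Existing generalization bounds for heavy-tailed dynamics do not fill the gap. They contain terms that are hard to control, or they grow with the dimension or the training time \citep{simsekli2020,raj2023,dupuis2024}. For Gaussian noise, \citet{harel2025} obtained a bound that depends on neither time nor dimension. It requires a temperature well above $1/n$, whereas minimizing even a well-conditioned quadratic requires a temperature well below $1/d$. This leaves open the question that motivates heavy-tailed noise injection. \emph{When $d\gg n$, can heavy tails do anything for generalization that Gaussian noise cannot, and how heavy must they be?}

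We answer this question for multi-pass SGD with weight decay and isotropic injected noise. Suppose that we want the algorithm to optimize the population risk and to avoid overfitting, on all nonconvex problems and for unlimited training time. Noise with tail index $\alpha$ can do so below the threshold
\[
d=n^{1+2/\alpha}
\]
and cannot do so above it (Theorem~\ref{thm:main}). Gaussian noise corresponds to $\alpha=\infty$ and stops at $d=n$. A tail index below $2$ reaches beyond $d=n^2$, and any polynomial overparameterization is covered by a small enough $\alpha$. To our knowledge, this is the first relation between the tail index and generalization with matching upper and lower bounds in the overparameterized regime.

The exponent has a simple explanation. An overfitted iterate stores on the order of $n$ bits about the sample in a vector of bounded norm. One perturbation much larger than $n^{-1/2}$ per coordinate, that is, of norm much larger than $\sqrt{d/n}$, erases almost all of these bits. SGD then needs a constant fraction of an epoch to read the sample again, while weight decay removes the perturbation much sooner. So the noise should be negligible on a typical step and exceed $\sqrt{d/n}$ many times per epoch. The largest of $n$ draws with tail index $\alpha$ is about $n^{1/\alpha}$ times a typical draw. The two requirements are therefore compatible when $n^{1/\alpha}\gg\sqrt{d/n}$.

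The same mechanism connects the width of an attraction field to generalization. \citet{wang2022} point out that their algorithm selects wide attraction fields, and that such a field may contain a sharp minimum. We show that width against Gaussian perturbations is enough: a minimum to which SGD returns within a small fraction of an epoch generalizes, whatever its curvature.

Section~\ref{sec:theory} states the results. Section~\ref{sec:ablation} separates the roles of heavy tails and truncation and lists what remains open. Appendix~\ref{app:related} discusses earlier techniques, and Appendices~\ref{app:upper}--\ref{app:wide} contain the proofs.

\medskip
\noindent\textbf{Technical Contributions:} 1) We prove non-asymptotic bounds on the generalization gap and the population gradient of the discrete algorithm. They hold at all late times and from data-dependent initializations. They need no convexity, no condition on the number or shape of the minima, and no irreducibility.

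2) We prove a matching impossibility result. For each tuning whose noise is weak enough to permit optimization, we construct a loss on which SGD records the training labels, converts the record into a codeword of an error-correcting code, and stays locked on that codeword while its population risk suffers.

\section{Theoretical results}\label{sec:theory}

Let $S=(z_1,\dots,z_n)$ be an iid sample, $n\ge2$, and let $\ell(x,z)$ be a loss with parameter $x\in\R^d$. For a weight decay coefficient $\kappa>0$, write
\[
f(x)=\E\,\ell(x,z),\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad F(x)=f(x)+\frac\kappa2\norm x^2 .
\]
The algorithm uses a gradient oracle $g(x,z)$. We write $\nabla f$ and $\nabla f_S$ for its population and sample means, and $\nabla F(x)=\nabla f(x)+\kappa x$.

\begin{assumption}\label{ass:loss}
The functions $\ell$ and $g$ are measurable, $|\ell|\le B$ and $\norm g\le M$. Each $\ell(\cdot,z)$ is $M$-Lipschitz and has gradient $g(\cdot,z)$ almost everywhere. For all $x,x'$,
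\[
F(x')\le F(x)+\ip{\nabla F(x)}{x'-x}+\tfrac L2\norm{x'-x}^2 .
\]
\end{assumption}

The last condition holds whenever $F$ has an $L$-Lipschitz gradient. It concerns only the population risk, so the training loss may be very rough. We study the recursion
\begin{equation}\label{eq:sgd}
X_t=X_{t-1}-\eta\big(g(X_{t-1},z_{I_t})+\kappa X_{t-1}\big)+\xi_t,\qquad \xi_t=s_tZ_t ,
\end{equation}
with learning rate $0<\eta\le1/\kappa$. The indices $I_t$ are uniform on $[n]=\{1,\dots,n\}$, the vectors $Z_t$ have law $\mathcal N(0,\mathrm{Id}/d)$, and the multipliers $s_t\ge0$ are copies of a variable $s$. All of these are independent of each other and of $S$.

The initial point $X_0$ is any measurable function of $S$ with $\norm{X_0}\le R:=M/\kappa$. This ball contains every stationary point of the regularized training loss. A \emph{problem} consists of a data distribution, a loss with its oracle, and such an initialization.

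\begin{assumption}\label{ass:noise}
We have $s=\min\{\varepsilon W,b\}$, where $\varepsilon\ge0$ is the noise scale, $b\in(0,\infty]$ is the truncation threshold, and $\P(W>w)=w^{-\alpha}$ for $w\ge1$. We allow $\alpha=\infty$, which means $W\equiv1$.
\end{assumption}

Since $\norm{Z_t}\approx1$, the threshold $b$ essentially caps the norm of the injected noise. The assumption includes plain SGD ($\varepsilon=0$), Gaussian noise ($\alpha=\infty$) and untruncated heavy tails ($b=\infty$). For finite $b$, call step $t$ a \emph{jump} if $s_t\ge b$, and define
\[
p=\P(s\ge b),\qquad \sigma=\frac b{\sqrt d},\qquad \rho(\delta)=4\sqrt{\frac{R^2/\sigma^2+\log(1/\delta)}n}.
\]
Thus $p$ is the frequency of jumps and $\sigma$ is their size per coordinate. Theorems~\ref{thm:gen} and~\ref{thm:opt} do not use Assumption~\ref{ass:noise}. They hold for any law of $s$ and any level $b>0$ with $p>0$.

\subsection{Generalization at all times}

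Let $A_t$ be the number of steps since the last jump at or before time $t$, with $A_t=\infty$ if there has been none. For a measurable function $q(x,z)$ with values in the unit ball of a Euclidean space, put
\[
\Delta_q(x)=\Big\lVert\frac1n\sum_{i=1}^nq(x,z_i)-\E_z\,q(x,z)\Big\rVert .
\]

\begin{theorem}\label{thm:gen}
Suppose that $\norm g\le M$. For every such $q$, every $t\ge1$ and every $\delta\in(0,1)$,
\[
\P\Big(\Delta_q(X_t)>\frac{2A_t}n+\rho(\delta)\Big)\le2\delta .
\]
Consequently, for every $t\ge p^{-1}\log(1/\delta)$,
\[
\P\Big(\Delta_q(X_t)>\frac{2\log(1/\delta)}{pn}+\rho(\delta)\Big)\le3\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The choice $q=\ell/B$ gives the generalization gap, and $q=g/M$ compares the training and population gradients. One may also take $q$ to be the classification error. The bound is small when $pn\gg1$ and $\sigma\gg R/\sqrt n$, and it does not depend on $t$.

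\subsection{Elimination of overfitted minima}

A small gap is useless if the noise prevents optimization. We measure optimization on the population risk, through
\[
\Grad(t,T)=\frac1T\sum_{k=t}^{t+T-1}\E\big[\norm{\nabla F(X_k)}^2\wedge1\big].
\]

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{ass:loss} there is a constant $C=C(B,M,L,\kappa)$ such that, for all $\beta\in(0,2]$, $t\ge p^{-1}\log n$ and $T\ge1$,
\[
\Grad(t,T)\le C\bigg[\frac1{\eta T}+\eta+\frac{\E s^\beta}{\beta\eta}+\Big(\frac{\log n}{pn}\Big)^2+\frac{R^2/\sigma^2+\log n}n\bigg].
\]
\end{theorem}

The first two terms are those of SGD with fresh data. The third is the cost of the injected noise, and the last two are the cost of reusing the sample. When the right side is small, SGD spends a vanishing fraction of its time at minima of the training loss that are not nearly stationary for the population, regardless of their number or depth. If $F$ satisfies a Polyak--\L{}ojasiewicz inequality, the same bound holds up to a constant for the time average of $\E[(F(X_k)-\inf F)\wedge1]$.

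The dimension can even be superpolynomial. Take $s\in\{0,b\}$ with $p=n^{-4/5}$ and $\sigma=n^{-3/10}$, and let $\eta=n^{-2/5}$ and $\beta=1/\log(e+b)$. Then $\Grad(t,T)\le Cn^{-2/5}(\log d+\log^2n)$ for large $n$ and all $t,T\ge n$.

For power-law noise we can say exactly how far this goes. A \emph{tuning} is a sequence $(\eta,\varepsilon,b)=(\eta_n,\varepsilon_n,b_n)$ with $\eta_n\to0$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:noise} hold with $\alpha\in(0,\infty]$, and let $d=\lceil n^\gamma\rceil$ with $\gamma>1$.
\begin{enumerate}
\item[(i)] Suppose that $\gamma<1+2/\alpha$. There are a tuning with $\eta\ge n^{-1/8}$ and a constant $c>0$, depending only on $\alpha$ and $\gamma$, such that for all large $n$, every problem satisfying Assumption~\ref{ass:loss}, and all $t,T\ge n$,
\[
\E|f(X_t)-f_S(X_t)|+\Grad(t,T)\le Cn^{-c}.
\]
Here $C$ depends only on $\alpha,\gamma,B,M,L,\kappa$.
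\item[(ii)] Suppose that $\gamma>1+2/\alpha$. There are absolute constants $B,M,L,c>0$ such that, for every tuning and all large $n$, some problem satisfying Assumption~\ref{ass:loss} with $\kappa=1$ has
\[
\Grad(T,T)\ge c,\qquad T=\lceil n/\eta\rceil .
\]
If $\E[s^2\wedge1]>\eta$, the loss $\ell\equiv0$ is such a problem. Otherwise, the problem also satisfies $\E|f(X_t)-f_S(X_t)|\ge c$ for $T\le t\le2T$. One can take $X_0=0$ whenever $\gamma>3/2$ or $\eta\ge n^{-1/2}$.
\end{enumerate}
\end{theorem}

Part (ii), proved in Appendix~\ref{app:lower}, is a dichotomy. Above the threshold, the noise is either too strong to minimize $\norm x^2/2$ or too weak to prevent overfitting. The failure occurs from the origin for every tuning when $\alpha\le4$, and for every $\alpha$ when $\eta\ge n^{-1/2}$. In the remaining case, our example starts at a point that has memorized the labels and shows that the noise does not remove it.

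\subsection{Wide attraction fields}

We measure the width of an attraction field against a jump in a random direction.

\begin{definition}
Given $S$, a point $x^*$ is \emph{$(m,r)$-wide} if the recursion \eqref{eq:sgd}, started from $\mathcal N(x^*,\sigma^2\mathrm{Id})$, is within distance $r$ of $x^*$ after $m$ steps with probability at least $1/2$.
\end{definition}

Unlike flatness, this property does not restrict the loss at the perturbed point.

\begin{theorem}\label{thm:wide}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold with $b<\infty$ and $p>0$. Let $x^*$ be a measurable function of $S$ with $\norm{x^*}\le R$. Fix an integer $m\ge0$, $r>0$ and $\delta\in(0,1)$, and let $\mathcal W$ be the event that $x^*$ is $(m,r)$-wide.
\begin{enumerate}
\item[(i)] Wide minima generalize:
\[
\P\Big(\mathcal W\cap\big\{|f(x^*)-f_S(x^*)|>2Mr+2Bm/n+B\rho(\delta)\big\}\Big)\le4\delta .
\]
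\item[(ii)] Wide minima are found. Let $T=(m+1)\lceil8p^{-1}e^{9R^2/\sigma^2}\log(1/\delta)\rceil$, and let $\hat t$ minimize $f_S(X_t)+2BA_t/n$ over $1\le t\le T$. For every $\beta\in(0,2]$,
\[
\P\Big(\mathcal W\cap\big\{f(X_{\hat t})>f_S(x^*)+Mr+2Bm/n+B\rho(\delta/T)\big\}\Big)\le3\delta+\frac{4\,\E s^\beta}{\beta\eta\kappa R^\beta}.
\]
\end{enumerate}
\end{theorem}

With the tuning of Theorem~\ref{thm:main}(i), $m\le n$ and $\delta=1/n$, both $\rho(\delta/T)$ and the failure probability are $O(n^{-c})$. Thus the test loss of a single run, with the iterate selected from training data alone, competes with the training loss of the best wide minimum of an arbitrary landscape. This global search may take $\exp(n^{1-c})$ steps, and the same $n$ samples suffice throughout.

Finally, a jump is not a restart. It moves each fixed direction by only about $\sigma$, which tends to zero, so low-dimensional features survive it.

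\begin{theorem}\label{thm:keep}
Use the setting and tuning of Theorem~\ref{thm:main}(i), and fix $r,\mu>0$. Let $P$ be an orthogonal projection with rank between $1$ and $n^{1/8}$, and let $x^\circ\in\R^d$, both independent of $S$. Suppose that
\[
\ip{\nabla F(x)}{P(x-x^\circ)}\ge\mu\qquad\text{whenever } r\le\norm{P(x-x^\circ)}\le4r .
\]
There is $c>0$ such that for large $n$, with probability at least $1-\exp(-n^c)$, there are no times $n\le t<t'\le\exp(n^c)$ with $\norm{P(X_t-x^\circ)}\le r$ and $\norm{P(X_{t'}-x^\circ)}\ge4r$. If the truncation is removed while $\eta$ and $\varepsilon$ are kept, the set $\{\norm{P(x-x^\circ)}<4r\}$ is left in expected time $n^{O(1)}$ from any point.
\end{theorem}

Theorems~\ref{thm:wide} and~\ref{thm:keep} are proved in Appendix~\ref{app:wide}.

\section{Heavy Tails and Truncation: A Theoretical Ablation}\label{sec:ablation}

The experiments of \citet{wang2022} indicate that heavy tails and truncation are both needed. Table~\ref{tab} gives a counterpart in our setting. Heavy tails remove what has been memorized, and truncation protects what has been learned.

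\begin{table}[h]
\centering
\caption{The role of each ingredient when $d=n^\gamma$, $\gamma>1$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Injected noise & Guarantee of Theorem~\ref{thm:main}(i) & Exit time in Theorem~\ref{thm:keep}\\
\midrule
None, or Gaussian & fails for every tuning & --\\
$\alpha>2/(\gamma-1)$ & fails for every tuning & --\\
$\alpha<2/(\gamma-1)$, untruncated & holds & at most $n^{O(1)}$\\
$\alpha<2/(\gamma-1)$, truncated & holds & at least $\exp(n^c)$\\
\bottomrule
\end{tabular}
\end{table}

The threshold is a worst-case statement, and we report no experiments. The analysis needs weight decay and isotropic noise, so it does not cover noise injected along minibatch gradients. The hard instance is piecewise smooth, and we prove its failure on the window $[T,2T]$ rather than in the limit $t\to\infty$. We leave open the critical case $\gamma=1+2/\alpha$. We also leave open whether the failure can start from the origin when $\alpha>4$, $\gamma\le3/2$ and $\eta<n^{-1/2}$ all hold.

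\begin{thebibliography}{99}\small
\bibitem[Ash and Adams(2020)]{ash2020} J.~Ash and R.~Adams. On warm-starting neural network training. \emph{NeurIPS}, 2020.
\bibitem[Burla and Livni(2026)]{burla2026} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Chen et~al.(2026)]{chen2026} H.~Chen, K.~Wei, X.~Yuan, and L.~Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.
\bibitem[Dupuis and \c{S}im\c{s}ekli(2024)]{dupuis2024} B.~Dupuis and U.~\c{S}im\c{s}ekli. Generalization bounds for heavy-tailed SDEs through the fractional Fokker--Planck equation. \emph{ICML}, 2024.
\bibitem[Dziugaite and Roy(2017)]{dziugaite2017} G.~K. Dziugaite and D.~Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.
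\bibitem[Esposito et~al.(2021)]{esposito2021} A.~R. Esposito, M.~Gastpar, and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Transactions on Information Theory}, 67, 2021.
\bibitem[Feldman(2016)]{feldman2016} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Harel et~al.(2025)]{harel2025} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.
\bibitem[Koloskova et~al.(2025)]{koloskova2025} A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui, and S.~Koyejo. Certified unlearning for neural networks. \emph{ICML}, 2025.
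\bibitem[Littlestone and Warmuth(1986)]{littlestone1986} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Livni(2024)]{livni2024} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. \emph{NeurIPS}, 2024.
\bibitem[Negrea et~al.(2019)]{negrea2019} J.~Negrea, M.~Haghifam, G.~K. Dziugaite, A.~Khisti, and D.~Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Raj et~al.(2023)]{raj2023} A.~Raj, L.~Zhu, M.~G\"urb\"uzbalaban, and U.~\c{S}im\c{s}ekli. Algorithmic stability of heavy-tailed SGD with general loss functions. \emph{ICML}, 2023.
\bibitem[\c{S}im\c{s}ekli et~al.(2019)]{simsekli2019} U.~\c{S}im\c{s}ekli, L.~Sagun, and M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. \emph{ICML}, 2019.
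\bibitem[\c{S}im\c{s}ekli et~al.(2020)]{simsekli2020} U.~\c{S}im\c{s}ekli, O.~Sener, G.~Deligiannidis, and M.~Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. \emph{NeurIPS}, 2020.
\bibitem[Vansover-Hager et~al.(2025)]{vansover2025} S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem[Wang et~al.(2022)]{wang2022} X.~Wang, S.~Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. \emph{ICLR}, 2022. arXiv:2102.04297.
\bibitem[Wang and Rhee(2023)]{wang2023} X.~Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023.
\bibitem[Wang and Rhee(2025)]{wang2025} X.~Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: Characterization and control. arXiv:2510.20905, 2025.
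\end{thebibliography}

\appendix

\section{Relation to Existing Analyses}\label{app:related}

\textbf{Generalization under heavy tails:} The bounds of \citet{simsekli2020}, \citet{raj2023} and \citet{dupuis2024} model training by an equation driven by stable noise and the full training gradient. The effect studied here depends on the fact that SGD reads only one sample per step, which that model does not record. \citet{chen2026} prove dimension-independent stability bounds in which heavy-tailed gradients are an obstacle to overcome. Splitting a trajectory at its large jumps is standard in heavy-tailed metastability \citep{wang2022,wang2023}.

\textbf{Tools behind the upper bound:} Gaussian perturbation of a bounded vector underlies PAC-Bayes bounds for flat minima \citep{dziugaite2017}. We use the H\"older form of the change of measure \citep{esposito2021}. Treating unread samples as a test set goes back to sample compression \citep{littlestone1986}, and related ideas appear in \citet{hardt2016} and \citet{negrea2019}. Shrinking and perturbing the weights was proposed for warm starts by \citet{ash2020}, and noisy fine-tuning is used for unlearning by \citet{koloskova2025}. Our observation is that rare jumps let these tools be applied at every time, at almost no cost in optimization.

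\textbf{Tools behind the lower bound:} Hiding overfitted points among exponentially many separated vectors is due to \citet{feldman2016}. Recording the sample in the iterate and then steering toward such a point is used by \citet{livni2024} and \citet{vansover2025}; see also \citet{burla2026}. Those constructions concern gradient methods without injected noise. Ours has to withstand weight decay and noise of size nearly $n^{-1/2}$ per coordinate, which is the limit set by Theorem~\ref{thm:gen}.

\section{Proofs of Theorems \ref{thm:gen}, \ref{thm:opt} and \ref{thm:main}(i)}\label{app:upper}

Let $\mathcal F_t$ be generated by $S$ and the randomness of the first $t$ steps. Define
\[
N_0=0,\qquad N_t=(1-\eta\kappa)N_{t-1}+\xi_t,\qquad Y_t=X_t-N_t .
\]
The process $N$ does not depend on the data, and
\begin{equation}\label{eq:Y}
Y_t=(1-\eta\kappa)Y_{t-1}-\eta\,g(X_{t-1},z_{I_t}).
\end{equation}

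\begin{lemma}\label{lem:dec}
For all $t$ and all $\beta\in(0,2]$, we have $\norm{Y_t}\le R$ and $\E\norm{N_t}^\beta\le2\E s^\beta/(\beta\eta\kappa)$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Y} by induction. Given the multipliers, $N_t$ has the law of $\sqrt{V_t}\,Z_1$, where $V_t=\sum_{k\le t}(1-\eta\kappa)^{2(t-k)}s_k^2$. By Jensen's inequality and subadditivity,
\[
\E\norm{N_t}^\beta\le\E V_t^{\beta/2}\le\E s^\beta\sum_{j\ge0}(1-\eta\kappa)^{\beta j}.
\]
Finally, $(1-\eta\kappa)^\beta\le1-\beta\eta\kappa/2$.
\end{proof}

The next lemma describes the effect of one jump.

\begin{lemma}\label{lem:jump}
Let $y(S)\in\R^d$ satisfy $\norm{y(S)}\le R$, let $\Gamma$ be a standard Gaussian vector independent of $S$, and let $\sigma'\ge\sigma$. Fix $J\subseteq[n]$ and a measurable map $\Psi$. Then $X=\Psi\big(y(S)+\sigma'\Gamma,(z_i)_{i\in J}\big)$ satisfies
\[
\P\big(\Delta_q(X)>2|J|/n+\rho(\delta)\big)\le2\delta .
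\]
\end{lemma}

\begin{proof}
We use Theorem 3.5 of \citet{pinelis1994}: a sum of at most $n$ independent centered vectors in a Hilbert space, each of norm at most $2$, has norm at least $u$ with probability at most $2e^{-u^2/(8n)}$.

Let $\mathcal B$ be the set of pairs $(S,w)$ for which the point $x=\Psi(w,(z_i)_{i\in J})$ has $\Delta_q(x)>2|J|/n+\rho(\delta)$. Fix $w$ and $(z_i)_{i\in J}$, so that $x$ is fixed. The indices in $J$ contribute at most $2|J|/n$ to $\Delta_q(x)$, and Pinelis' inequality applies to the others. Hence
\[
\P\big((S,\sigma'\Gamma)\in\mathcal B\big)\le2e^{-n\rho(\delta)^2/8}=2\delta^2e^{-2R^2/\sigma^2}.
\]
Put $h=y(S)/\sigma'$. A Gaussian shift, conditionally on $S$, and the Cauchy--Schwarz inequality give
\[
\P\big((S,y(S)+\sigma'\Gamma)\in\mathcal B\big)=\E\Big[\mathbf 1_{\mathcal B}(S,\sigma'\Gamma)\,e^{\ip h\Gamma-\norm h^2/2}\Big]\le\Big(2\delta^2e^{-2R^2/\sigma^2}\,\E e^{\norm h^2}\Big)^{1/2}\le2\delta .\qedhere
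\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Condition on all the multipliers and indices. If $A_t=\infty$ there is nothing to prove. Otherwise let $\tau=t-A_t$ be the last jump, and condition also on $Z_k$ for $k\ne\tau$. Then
\[
X_\tau=Y_\tau+s_\tau Z_\tau+(1-\eta\kappa)N_{\tau-1}.
\]
The last term is fixed. By \eqref{eq:Y}, $Y_\tau$ is now a function of $S$ alone, and its norm is at most $R$. The point $X_t$ is a function of $X_\tau$ and the samples indexed by $J=\{I_{\tau+1},\dots,I_t\}$. Since $|J|\le A_t$, Lemma~\ref{lem:jump} with $\sigma'=s_\tau/\sqrt d$ gives the first claim.

For $k=\lceil p^{-1}\log(1/\delta)\rceil\le t$ we have $\P(A_t\ge k)=(1-p)^k\le\delta$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\Lambda=B+2\kappa R^2+1$, so that $F<\Lambda$ on the ball of radius $2R$. Put $\Phi_k=F(X_k)\wedge\Lambda\in[-B,\Lambda]$ and $D_k=\nabla f_S(X_k)-\nabla f(X_k)$. We claim that
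\begin{equation}\label{eq:descent}
\E[\Phi_{k+1}\mid\mathcal F_k,s_{k+1}]\le\Phi_k-\frac\eta2\norm{\nabla F(X_k)}^2\mathbf 1\{F(X_k)<\Lambda\}+\frac\eta2\norm{D_k}^2+C\eta^2+C(s_{k+1}^2\wedge1).
\end{equation}
This is clear if $F(X_k)\ge\Lambda$. Otherwise $\norm{X_k}\le C$, and hence $\norm{g(X_k,z)+\kappa X_k}\le C$ for all $z$. If $s_{k+1}>1$, the claim then holds because $\Phi$ is bounded. If $s_{k+1}\le1$, Assumption~\ref{ass:loss} bounds the left side by
\[
F(X_k)-\eta\ip{\nabla F(X_k)}{\nabla F(X_k)+D_k}+\tfrac L2\big(C^2\eta^2+s_{k+1}^2\big),
\]
and the inequality $\ip u{u+D}\ge\frac12\norm u^2-\frac12\norm D^2$ gives \eqref{eq:descent}.

Take expectations in \eqref{eq:descent} and sum over $t\le k<t+T$ to obtain
\[
\Grad(t,T)\le C\Big[\frac1{\eta T}+\eta+\frac{\E[s^2\wedge1]}\eta\Big]+\sup_{k\ge t}\E\norm{D_k}^2+\sup_{k\ge t}\P(F(X_k)\ge\Lambda).
\]
We have $s^2\wedge1\le s^\beta$. By Lemma~\ref{lem:dec}, $\P(F(X_k)\ge\Lambda)\le\P(\norm{N_k}>R)\le C\E s^\beta/(\beta\eta)$. Finally, Theorem~\ref{thm:gen} with $q=g/M$ and $\delta=1/n$, together with $\norm{D_k}\le2M$, bounds $\E\norm{D_k}^2$ by a constant times the last two terms of the theorem.
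\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here $\alpha<\infty$. Let $\theta=1+2/\alpha-\gamma\in(0,2/\alpha)$, $\beta=\min\{1,\alpha/2\}$ and $\zeta=\min\{\frac14,\frac{\alpha\theta}{4(\alpha+1)}\}$. Choose
\begin{equation}\label{eq:tuning}
\eta=n^{-\beta\theta/8},\qquad b=n^{\zeta-1/2}\sqrt d,\qquad\varepsilon=b\,n^{(\zeta-1)/\alpha}.
\end{equation}
Then $\sigma=n^{\zeta-1/2}$ and $p=(\varepsilon/b)^\alpha=n^{\zeta-1}$. Since $\beta\theta\le1$, we have $\eta\ge n^{-1/8}$. Moreover,
\[
\varepsilon\le2n^{-\theta/2+\zeta(1+1/\alpha)}\le2n^{-\theta/4},\qquad\text{so}\qquad\frac{\E s^\beta}\eta\le\frac{\varepsilon^\beta\E W^\beta}\eta\le4n^{-\beta\theta/8}.
\]
Also $pn=n^\zeta$ and $\sigma^2n=n^{2\zeta}$, and $p^{-1}\log n\le n$ for large $n$. Thus every term in Theorem~\ref{thm:opt} is polynomially small. Theorem~\ref{thm:gen} with $q=\ell/B$ and $\delta=1/n$ bounds the gap. The same computation applies to the untruncated multiplier $s=\varepsilon W$, with $b$ serving only to define jumps.
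\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:lower}

Throughout, $\kappa=1$, $\gamma>1+2/\alpha$, $T=\lceil n/\eta\rceil$ and $m=\lceil1/\eta\rceil$. We take $n$ large, and ``with high probability'' means with probability tending to one.

\subsection{Strong noise prevents optimization}

Suppose that $\E[s^2\wedge1]>\eta$, and take $\ell\equiv0$ and $X_0=0$. Then $\nabla F(X_t)=N_t$. For $t\ge m$, let $U$ be the sum of $s_k^2\wedge1$ over the last $m$ steps. Since $(1-\eta)^{2/\eta}\ge1/16$ for $\eta\le1/2$, the variable $V_t$ in the proof of Lemma~\ref{lem:dec} is at least $U/16$.

From $e^{-u}\le1-u/2$ on $[0,1]$ we get $\E e^{-U}\le(1-\eta/2)^m\le e^{-1/2}$. Hence $\P(U\le1/4)\le e^{-1/4}$. As $\P(\norm{Z_1}^2\ge1/2)\ge1/2$ for large $d$, it follows that $\E[\norm{N_t}^2\wedge1]\ge(1-e^{-1/4})/256$. This settles the first case. \emph{From now on, $\E[s^2\wedge1]\le\eta$.}

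\subsection{Weak noise stays below $n^{-1/2}$ per coordinate}

Let $\Pi$ be the projection onto the first $13n+1$ coordinates.

\begin{lemma}\label{lem:noise}
There is $c_0>0$ such that, for each fixed $K$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $\max_{t\le2T}\norm{\Pi N_t}_\infty\le n^{-1/2-c_0}$.
\item[(b)] The first $2m$ partial sums of the first coordinate of $(\xi_t)$ are at most $n^{-1/2-c_0}$ in absolute value.
\item[(c)] If $\gamma>3/2$, then $\norm{\Pi(\xi_1+\dots+\xi_t)}\le n^{-c_0}$ for all $t\le\lceil K\sqrt n/\eta\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide time into blocks of $m$ steps, and let $U_i$ be the sum of $s_t^2$ over block $i$. We first show that $\E U_i^k\le C_{k,\alpha}$ for every real $0<k<\alpha/2$. Write $U_i=U'+U''$, where $U'$ collects the terms with $s_t\le1$. Then $\E e^{U'}\le(1+2\eta)^m\le e^4$. If $\P(s>1)=0$, we are done.

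Otherwise $0<\P(s>1)\le\eta<1$, which forces $\alpha<\infty$, $b>1$ and $\varepsilon<1$. Given $s>1$, the variable $\varepsilon W$ then has the law of $W$. So $U''$ is stochastically dominated by a sum of $J$ independent copies of $W^2$, where $J$ is an independent binomial variable with mean at most $2$. Thus $\E(U'')^k\le\E J^{k+1}\,\E W^{2k}\le C_{k,\alpha}$.

Since $\gamma-1>2/\alpha$, we can choose $k<\alpha/2$ and $c_0>0$ with $k(\gamma-1-4c_0)>1$. The first $3n$ blocks cover $[1,2T]$. By Markov's inequality, with high probability all of them have $U_i\le n^{\gamma-1-4c_0}$. Given such multipliers, each coordinate of the noise performs, within a block, a Gaussian random walk of total variance at most $n^{-1-4c_0}$. The maximal inequality and a union bound show that, with high probability, the partial sums within all these blocks are at most $n^{-1/2-3c_0/2}$ in each of the $13n+1$ coordinates. This gives (b).

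In $N_t=\sum_{j\le t}(1-\eta)^{t-j}\xi_j$, summation by parts bounds the contribution of each block by twice its largest weight times its largest partial sum. The largest weights add up to at most $1+\sum_{i\ge0}e^{-i}<3$. This gives (a).

For (c), take $k=\min\{1,\alpha/3\}$. Then $\gamma-1>1/(2k)$, because $\gamma-1>\max\{1/2,2/\alpha\}$. The time range consists of $O(\sqrt n)$ blocks, so $\E(\sum_iU_i)^k=O(\sqrt n)$ by subadditivity. Given the multipliers, Doob's inequality bounds the expected squared maximum in (c) by $Cn^{1-\gamma}\sum_iU_i$. This is of order $n^{1-\gamma+1/(2k)}$ in probability, and (c) follows after decreasing $c_0$.
\end{proof}

\subsection{The hard instance}

The data $z=(j,y)$ are uniform on $[n]\times\{\pm1\}$. Write $x=(v,\omega,x')$ with $v\in\R^{13n}$ and $\omega\in\R$. The loss will not depend on $x'$. Superscripts $v$ and $\omega$ denote the corresponding components of the noise. Let $\varphi_r$ be the projection onto the centered ball of radius $r$, in any dimension.

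For each $u\in\{\pm1\}^n$, choose a unit vector $\phi_u\in\R^{12n}$ so that $\ip{\phi_u}{\phi_{u'}}\le1/2$ for $u\ne u'$. Independent normalized sign vectors work with positive probability, by Hoeffding's inequality and $4^ne^{-12n/8}<1$. The \emph{codewords}
\[
a_u=\tfrac1{\sqrt2}\big(u/\sqrt n,\ \phi_u\big)\in\R^{13n}
\]
are unit vectors with $\ip{a_u}{a_{u'}}\le3/4$ for $u\ne u'$. Define
\[
h(v)=\max_u\ip v{a_u},\qquad H(v)=h(v)\vee\tfrac1{10},\qquad H_j^\pm(v)=\max_{u:\,u_j=\pm1}\ip v{a_u}\vee\tfrac1{10},
\]
and let $r_j(v)=\varphi_{1/10}\big(H_j^+(v)-H_j^-(v)\big)$. The function $r_j$ is $2$-Lipschitz, and it reads bit $j$ of the best codeword.

Let $K$ be a large absolute constant; $K=10^7$ suffices. Put $\lambda=\min\{\eta,n^{-1/2}\}/K$ and $\iota=\mathbf 1\{\eta\ge n^{-1/2}\}$. Let $G$ be the convex function with $G(0)=0$ and $\nabla G=\varphi_4$. Let $\chi$ be a fixed bounded $C^2$ function with $0\le\chi'\le1$, bounded $\chi''$, and $\chi(t)=t$ on $[-40,40]$. The loss is
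\begin{align*}
f_0(v)&=-G(v)-H(v)+\tfrac\iota2\,\mathrm{dist}(v,\lambda\mathbb Z^{13n})^2,\\
\ell(x;j,y)&=\chi(f_0(v))-y\Big[\frac\lambda\eta\,\varphi_4(\ip v{\mathbf e_j})+\frac1K\,r_j(v)\,(2+\sin\omega)\Big],
\end{align*}
where $\mathbf e_j$ is the $j$th basis vector. The term $-G$ cancels weight decay for $\norm v\le4$. The first term in brackets records the labels, and the lattice term protects the record from noise. The term $-H$ amplifies the record into a codeword, and the last term turns that codeword into a bias.

Define $g$ by differentiating term by term. Resolve ties by a fixed measurable rule that does not depend on $y$ and prefers the constant $1/10$. Then $\ell$ is bounded by an absolute constant, and we may take $M=R=6$. The bracketed part and its gradient have population mean zero, so $f=\chi\circ f_0$. The function $f_0(v)-\norm v^2/2$ is concave, and our rule selects a supergradient of it. Since $0\le\chi'\le1$ and $\norm{\nabla f_0}\le6$, Assumption~\ref{ass:loss} holds with $L=2+36\norm{\chi''}_\infty$.

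Write $z_i=(j_i,y_i)$, and define
\[
c_S=\sum_{i=1}^ny_i\mathbf e_{j_i}\in\R^{13n},\qquad\corr(u)=\frac1n\sum_{i=1}^ny_iu_{j_i}=\sqrt{2/n}\,\ip{c_S}{a_u}.
\]
With high probability,
\begin{equation}\label{eq:data}
\norm{c_S}^2\le2n\qquad\text{and}\qquad\max_u\corr(u)=\norm{c_S}_1/n\ge1/3 .
\end{equation}
Indeed, $\norm{c_S}^2$ has mean $n$ and variance at most $2n$, and the fraction of $j\in[n]$ that occur exactly once in $S$ converges in probability to $1/e$.

\subsection{The trajectory}

We work on the event where \eqref{eq:data} and the conclusions of Lemma~\ref{lem:noise} hold. On this event, $\nu:=\max_{t\le2T}\norm{\Pi N_t}\le4n^{-c_0}$. Since $\xi_k=N_k-N_{k-1}+\eta N_{k-1}$,
\begin{equation}\label{eq:sums}
\norm{\Pi(\xi_{t+1}+\dots+\xi_{t'})}\le\big(2+\eta(t'-t)\big)\nu\qquad(t<t'\le2T).
\end{equation}
By Lemma~\ref{lem:dec}, the $v$-component of $X_t$ satisfies $\norm{v_t}\le7$ for $t\le2T$. Hence $|f_0(v_t)|\le36$, and $\chi$ acts as the identity.

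Call step $t$ \emph{active} if $h(v_{t-1})>1/10$. Let $a(t)$ be the selected maximizing codeword on an active step, and $a(t)=0$ otherwise. Then
\begin{equation}\label{eq:v}
v_t=v_{t-1}-\eta\big(v_{t-1}-\varphi_4(v_{t-1})\big)+\eta\,a(t)+\eta\,\pi_t+\xi_t^v,\qquad\norm{\pi_t}\le9/K .
\end{equation}
Here $\pi_t$ collects the lattice term and the two bracketed terms, whose norms are at most $2/K$, $1/K$ and $6/K$. The last of these vanishes on inactive steps.

Say that $v$ is \emph{locked on $u$} if $\ip v{a_u}\ge1$ and $\ip v{a_u-a_{u'}}\ge1/5$ for all $u'\ne u$.

\begin{lemma}\label{lem:lock}
Suppose that $X_0=0$, and that $\gamma>3/2$ or $\eta\ge n^{-1/2}$. With probability at least $3/4$, there are a time $t_2\le T$ and a vector $u$ with $\corr(u)\ge1/20$ such that $v_{t_2}$ is locked on $u$.
\end{lemma}

\begin{proof}
Let $t_1=\lceil\sqrt n/\lambda\rceil$. Then $t_1=o(T)$ and $\lambda t_1/\sqrt n\to1$. Let $Q_t=\lambda\sum_{k\le t}y_{I_k}\mathbf e_{j_{I_k}}$. Given $S$, the process $Q_t-\lambda tc_S/n$ is a martingale. By Doob's inequality, its expected squared maximum over $t\le t_1$ is at most $4\lambda^2t_1\le8/K$. So with probability at least $9/10$,
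\begin{equation}\label{eq:doob}
\max_{t\le t_1}\norm{Q_t-\lambda tc_S/n}\le1/200 .
\end{equation}
The vector $a(t)$ is $\mathcal F_{t-1}$-measurable and the noise is isotropic. Hence the variables $\ip{a(t)}{\xi^v_t}$ at successive active steps are iid copies of one coordinate of $\xi_1$; if there are finitely many active steps, extend the sequence by independent copies. By Lemma~\ref{lem:noise}(b), with high probability their first $2m$ partial sums are at most $n^{-1/2-c_0}$ in absolute value. We assume this and \eqref{eq:doob}.

\emph{Step 1: the labels are recorded.} Let $\Theta_t$ be $\eta$ times the number of active steps up to time $t$, and let $t_*=\min\{t:\Theta_{t+1}\ge n^{-1/2}\}$. We show by induction that
\begin{equation}\label{eq:record}
\norm{v_t-\lambda tc_S/n}\le1/100\qquad(t\le t_*\wedge t_1).
\end{equation}
At earlier times, \eqref{eq:record} and \eqref{eq:data} give $\norm v\le2$. Thus weight decay is cancelled, and the first bracketed term contributes exactly the increments of $Q$.

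If $\eta\ge n^{-1/2}$, no step up to $t_*$ is active, and $v_t=Q_t+N_t^v$. Indeed, suppose this identity holds at time $t-1$. Then $Q_{t-1}$ is the lattice point nearest to $v_{t-1}$, because $\norm{N^v_{t-1}}_\infty<\lambda/2$ by Lemma~\ref{lem:noise}(a). The lattice term therefore contributes $-\eta N^v_{t-1}$, as required.

If $\eta<n^{-1/2}$, there is no lattice term. Then $v_t-Q_t$ consists of the accumulated noise and the contributions of active steps. By Lemma~\ref{lem:noise}(c), its norm is at most $n^{-c_0}+2n^{-1/2}$. In both cases, \eqref{eq:record} follows from \eqref{eq:doob}.

Suppose that $t_*>t_1$. Then \eqref{eq:data} and \eqref{eq:record} give $h(v_t)\ge\frac1{6\sqrt2}-\frac1{100}>\frac1{10}$ for $t_1/2\le t\le t_1$. Hence $\Theta_{t_1}\ge\eta t_1/3\ge\sqrt n$, a contradiction. So $t_*\le t_1$. Put $v_*=v_{t_*}$. Step $t_*+1$ is active, so $h(v_*)>1/10$. By \eqref{eq:record}, $\norm{v_*}\le2$ and
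\begin{equation}\label{eq:corr}
\ip{v_*}{a_u}\ge1/20\quad\Longrightarrow\quad\corr(u)\ge(1-o(1))\sqrt2/25\ge1/20 .
\end{equation}

\emph{Step 2: the record becomes a codeword.} Let $t_2=t_*+m\le T$. By \eqref{eq:sums}, \eqref{eq:v} and induction, $\norm{v_t-v_*}\le1+10/K$ for $t_*\le t\le t_2$. In particular $\norm{v_t}\le4$ up to time $t_2$.

On an inactive step, $H$ starts at its minimum and cannot decrease. On an active step $t\le t_2$,
\begin{equation}\label{eq:ascent}
H(v_t)\ge\ip{v_t}{a(t)}\ge H(v_{t-1})+\eta(1-9/K)+\ip{a(t)}{\xi_t^v}.
\end{equation}
There are at most $2m$ active steps up to $t_2$. Hence $H(v_t)\ge\frac1{10}+(1-9/K)\Theta_t-n^{-1/2-c_0}$ for $t\le t_2$. This exceeds $1/10$ when $t>t_*$, so all of the steps $t_*+1,\dots,t_2$ are active. Summing \eqref{eq:ascent} over them gives $h(v_{t_2})\ge h(v_*)+1-10/K$.

Let $u$ attain $h(v_{t_2})$, and put $w=v_{t_2}-v_*$. Since $\ip{v_*}{a_u}\le h(v_*)$ and $\norm w\le1+10/K$, we obtain
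\[
\ip w{a_u}\ge1-10/K,\qquad\ip{v_*}{a_u}\ge h(v_*)-20/K,\qquad\norm{w-a_u}^2\le41/K .
\]
By \eqref{eq:corr}, $\corr(u)\ge1/20$. Also $\ip{v_{t_2}}{a_u}\ge1$, and for $u'\ne u$,
\[
\ip{v_{t_2}}{a_u-a_{u'}}\ge-\frac{20}K+\frac14-2\sqrt{\frac{41}K}\ge\frac15 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\gamma>3/2$ or $\eta\ge n^{-1/2}$, take $X_0=0$ and use Lemma~\ref{lem:lock}. Otherwise take $X_0=(a_u,0,0)$, where $u$ maximizes $\corr$, and set $t_2=0$. In either case, with probability at least $3/4-o(1)$, the event of this subsection holds and $v_{t_2}$ is locked on some $u$ with $\corr(u)\ge1/20$.

\emph{The codeword is retained.} We claim that for $t_2\le t\le2T$,
\begin{equation}\label{eq:held}
\ip{v_t}{a_u}\ge1/2,\qquad\ip{v_t}{a_u-a_{u'}}\ge1/10\quad(u'\ne u).
\end{equation}
Suppose this holds up to time $t-1$, so that $a(t)=a_u$. Let $w$ be $a_u$ or $a_u-a_{u'}$. We have $\ip{v_{t-1}}w\ge0$, and $v-\varphi_4(v)$ is $v$ times a number in $[0,1]$. So \eqref{eq:v} gives
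\[
\ip{v_t-N^v_t}w\ge(1-\eta)\ip{v_{t-1}-N^v_{t-1}}w+\eta\big(\ip{a_u}w-18/K\big).
\]
Iterating from $t_2$ yields $\ip{v_t}w\ge\min\{\ip{v_{t_2}}w,\ \ip{a_u}w-18/K\}-4\nu$, which proves \eqref{eq:held}. In particular, $r_j(v_t)=u_j/10$ for all $j$ and all $t_2\le t\le2T$.

\emph{The generalization gap.} For such $t$, the first bracketed term contributes at most $7\norm{c_S}/n=o(1)$ in absolute value to $f-f_S$. Therefore
\[
f(X_t)-f_S(X_t)\ge\frac{\corr(u)(2+\sin\omega_t)}{10K}-o(1)\ge\frac1{400K}.
\]

\emph{The population gradient.} Since $f$ does not depend on $\omega$, the $\omega$-component of $\nabla F(X_t)$ is $\omega_t$. It evolves by
\[
\omega_t=(1-\eta)\omega_{t-1}+\eta\psi_t+\xi_t^\omega,\qquad\psi_t=K^{-1}y_{I_t}\,r_{j_{I_t}}(v_{t-1})\cos\omega_{t-1}.
\]
Thus $|\omega_t|\le1/(10K)+\nu\le1$ and $\cos\omega_t\ge1/2$ for $t\le2T$. Sum the recursion over $T<t\le2T$, divide by $\eta T\ge n$, and use \eqref{eq:sums} to get
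\[
\frac1T\sum_{t=T}^{2T-1}\omega_t=\frac1T\sum_{t=T+1}^{2T}\psi_t+o(1).
\]
The variables $\psi_t-\E[\psi_t\mid\mathcal F_{t-1}]$ are bounded martingale differences, so their average tends to zero in probability. On our event, $\E[\psi_t\mid\mathcal F_{t-1}]=\corr(u)\cos\omega_{t-1}/(10K)\ge1/(400K)$. With probability at least $1/2$, the average of $\omega_t$ is therefore at least $1/(800K)$, and the gap bound also holds. Since $|\omega_t|\le1$ on this event, Jensen's inequality gives $\Grad(T,T)\ge\frac12(800K)^{-2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:wide} and \ref{thm:keep}}\label{app:wide}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
(i) Let $X'$ be the result of $m$ steps started from $x^*+\sigma\Gamma$. Condition on the indices and the noise of these steps. Lemma~\ref{lem:jump} with $q=\ell/B$ shows that $|f(X')-f_S(X')|$ exceeds $2Bm/n+B\rho(\delta)$ with probability at most $2\delta$. The function $f-f_S$ is $2M$-Lipschitz. So for every $S$ in the event of (i), this excess has conditional probability at least $1/2$. That event therefore has probability at most $4\delta$.

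(ii) Fix $S\in\mathcal W$. Let $\psi(x)$ be the probability that $m$ steps from $x$ end within distance $r$ of $x^*$. A Gaussian shift and the Cauchy--Schwarz inequality give, for $\norm x\le2R$,
\[
\tfrac12\le\E\psi(x^*+\sigma\Gamma)\le\big(\E\psi(x+\sigma\Gamma)\big)^{1/2}e^{9R^2/(2\sigma^2)}.
\]
Split $[1,T]$ into $k=T/(m+1)$ blocks of $m+1$ steps. Call a block \emph{ready} if the iterate preceding it has norm at most $2R$. Call it \emph{successful} if its first step is a jump and its last iterate is within distance $r$ of $x^*$.

The noiseless part of a step maps the ball of radius $2R$ into itself, and truncation gives every jump the law $\mathcal N(0,\sigma^2\mathrm{Id})$. So, given the past, a ready block is successful with probability at least $p_0=\frac p4e^{-9R^2/\sigma^2}$. The probability that at least $k/2$ blocks are ready and none is successful is at most $e^{-p_0k/2}\le\delta$.

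A block is ready whenever $\norm N\le R$ at its start. By Lemma~\ref{lem:dec} and Markov's inequality, fewer than $k/2$ blocks are ready with probability at most $4\E s^\beta/(\beta\eta\kappa R^\beta)$.

At the end $t$ of a successful block, $f_S(X_t)+2BA_t/n\le f_S(x^*)+Mr+2Bm/n$. The same then holds at $\hat t$. By Theorem~\ref{thm:gen} and a union bound, except with probability $2\delta$ we have $f(X_t)\le f_S(X_t)+2BA_t/n+B\rho(\delta/T)$ for all $1\le t\le T$. Taking $t=\hat t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keep}]
Use the notation of \eqref{eq:tuning}. Fix $0<c<\min\{\zeta/2,\beta\theta/8\}$, and let $T=\exp(n^c)$. Given the multipliers, $PN_t$ is a centered Gaussian vector whose covariance is at most $\sigma^2(\eta\kappa)^{-1}P\preceq\kappa^{-1}n^{-3/8}P$. This is where truncation is used. By Gaussian concentration, $\P(\norm{PN_t}>n^{-1/16})\le\exp(-c_1n^{1/4})$ for some $c_1>0$. Next apply Theorem~\ref{thm:gen} with $q=g/M$ and $\log(1/\delta)=n^{\zeta/2}$. Except with probability $o(1/T)$, we obtain
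\begin{equation}\label{eq:good}
\norm{PN_t}\le n^{-1/16},\qquad\norm{\nabla f_S(X_t)-\nabla f(X_t)}\le Cn^{-\zeta/2}\qquad(n\le t\le T).
\end{equation}

Let $\varrho_t=\norm{P(Y_t-x^\circ)}$. By \eqref{eq:Y}, the increments of $Y$ have norm at most $2\eta M$. Suppose that $\varrho_t\in[2r,3r]$ and that the bounds in \eqref{eq:good} hold at time $t$. Then $r\le\norm{P(X_t-x^\circ)}\le4r$, and
\begin{align*}
\E[\varrho_{t+1}^2-\varrho_t^2\mid\mathcal F_t]&\le-2\eta\ip{P(Y_t-x^\circ)}{\nabla f_S(X_t)+\kappa Y_t}+4\eta^2M^2\\
&=-2\eta\ip{P(X_t-x^\circ)}{\nabla F(X_t)}+o(\eta)\le-\eta\mu .
\end{align*}
Also $|\varrho_{t+1}^2-\varrho_t^2|\le C\eta$. By Hoeffding's lemma, for a small constant $c_2>0$ the process $\exp(c_2\varrho_t^2/\eta)$ is a supermartingale until $\varrho_t$ leaves $[2r,3r]$ or a bound in \eqref{eq:good} fails.

On the event \eqref{eq:good}, a crossing as in the theorem contains an excursion of $\varrho$ that starts in $[2r,2r+2\eta M]$ and leaves $[2r,3r]$ upward. Along it, $\varrho^2$ increases by at least $4r^2$. For each starting time, the maximal inequality bounds the probability of such an excursion by $\exp(-4c_2r^2/\eta)$. Since $1/\eta=n^{\beta\theta/8}$, a union bound over the at most $T$ starting times proves the first claim.

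Without truncation, each step has $s_t\ge8r\sqrt d$ with probability $(\varepsilon/(8r\sqrt d))^\alpha=n^{-O(1)}$. Given such a multiplier, the noise along a unit vector in the range of $P$ is Gaussian with standard deviation at least $8r$. The step then ends outside $\{\norm{P(x-x^\circ)}<4r\}$ with probability at least $1/2$, which proves the second claim.
\end{proof}

\end{document}
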